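# Approximating Probabilistic Inference from Typical Evidence in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We study approximate inference when the belief network and the set of observed nodes are chosen by an adversary, but the observed values are generated by the network. The complexity is governed by a *quadratic dependence value* $\mathcal Q$, a sum of squared dependence strengths at a single node. For $\mathcal Q<1$, in networks with boundedly many parents and descendants per node, a deterministic algorithm approximates posterior probabilities and the probability of the evidence in polynomial time, and it yields a posterior sampler. For every bound on $\mathcal Q$ greater than 1, inference to constant accuracy is as hard as learning parity with noise, even in two-layer networks of bounded degree. Thus $\mathcal Q=1$ is a sharp computational threshold. The algorithm is also polynomial on layered networks of any depth under a local quadratic condition. With $\Delta$ children per node, it tolerates dependencies of strength $1/\sqrt\Delta$, up to a constant factor, and this order is optimal.**

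## I. Introduction

BELIEF NETWORKS are hard to reason with, exactly [8] or approximately [10]. Dagum and Chavez [9] showed that weak dependencies can make approximation tractable whatever the topology. They assign to each node $w$ a ratio $\lambda_w\ge1$ that measures how far its parents can move its distribution, and their algorithm is polynomial in the dependence value $\mathcal D=\prod_w\lambda_w$. Because the product runs over the whole network, it is polynomial only if almost all dependencies fade away as the network grows. How strong the dependencies may really be is left open.

We address this question for the evidence that a correct model will actually meet, namely evidence drawn from the network's own distribution. The graph, the tables and the set of observed nodes remain worst case. The cost of a node then becomes a coefficient $\eta_w$, which for a binary node is at most
$$\Big(\frac{\lambda_w-1}{\lambda_w+1}\Big)^2 .$$
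This is of second order in the strength of the dependency. The quadratic dependence value $\mathcal Q$ adds these costs over one node and its descendants. We prove three results.

1. If $\mathcal Q<1$ and the numbers of parents and descendants are bounded, inference from typical evidence is polynomial (Theorems 3 and 7). The value $\mathcal D$ may be exponentially large or infinite.
2. In layered networks of any depth, with at most $k$ parents and $\Delta$ children per node, the same holds when $k\Delta\max_w\eta_w<1/4$ (Theorem 6).
3. The constant 1 in the first result cannot be raised unless parity can be learned with noise (Theorem 8). Under the same assumption, the constant $1/4$ cannot be raised above 3.

The restriction to typical evidence is necessary: for worst-case evidence, approximation is NP-hard under every positive bound on $\mathcal Q$ (Theorem 11).

The algorithm is a truncated recursion. Its error need not contract for any particular evidence. However, each step can be arranged as exact Bayesian inference in an approximate generative model. The expected error is then bounded by a divergence between two generative models, and each table through which that divergence passes shrinks it by the factor $\eta_w$. Cycles in the graph cost nothing in this argument.

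## II. Background

Throughout, $B$ is a belief network on a set $V$ of $n$ nodes, listed in a fixed topological order. Node $v$ has parents $\mathrm{pa}(v)$, proper descendants $\mathrm{de}(v)$, and a variable $X_v$ with at most $q$ values. Its table $W_v$ has rational entries, and zeros are allowed. The joint distribution is
$$P(x)=\prod_{v}W_v(x_v\mid x_{\mathrm{pa}(v)}).$$
Each node has at most $k\ge1$ parents and at most $\Delta\ge1$ children. We write $|B|$ for the input length and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. Logarithms are natural.

A network is *layered* if $V$ is partitioned into layers $L_1,L_2,\dots$ and every arc goes from a layer to the next. In a *two-layer* network we call the nodes of $L_1$ *roots* and those of $L_2$ *findings*.

### A. Quadratic Dependence Value

If the parents of $w$ have distribution $\mu$, let $\mu W_w$ be the resulting distribution of $X_w$. The *contraction coefficient* $\eta_w\in[0,1]$ is the least number such that
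$$D(\mu W_w\|\nu W_w)\le\eta_w\,D(\mu\|\nu)\tag{1}$$
whenever $D(\mu\|\nu)$ is finite. It is 0 for a node without parents. See [20] for a survey.

**Definition:** The *quadratic dependence value* of $B$ is
$$\mathcal Q=\max_{v:\ \mathrm{de}(v)\ne\emptyset}\ \sum_{w\in\{v\}\cup\mathrm{de}(v)}\eta_w\,|\mathrm{pa}(w)\setminus\{v\}| .$$

In a two-layer network this is the maximum, over roots, of $\sum_w\eta_w(|\mathrm{pa}(w)|-1)$, summed over the findings attached to that root.

For a binary node, let $l$ and $u$ be the least and greatest values of $W_w(1\mid z)$. Following [9], put $\lambda_w=\max\big(\frac ul,\frac{1-l}{1-u}\big)$. The next bound is known in the theory of local privacy [4]. We include a short proof.

**Lemma 1:** If $0<l\le u<1$, then $\eta_w\le\big(\frac{\lambda_w-1}{\lambda_w+1}\big)^2$.

*Proof:* Assume $l<u$, since otherwise $\eta_w=0$. Let $a=1/(\lambda_w-1)$, so that both $l$ and $1-u$ are at least $a(u-l)$. For a distribution $\pi$ on the parents, write the mean of $W_w(1\mid\cdot)$ as $p=l+t(u-l)$. Its variance is at most $(u-p)(p-l)$. Hence
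$$\frac{\mathrm{Var}_\pi W_w(1\mid\cdot)}{p(1-p)}\le\frac{t(1-t)}{(t+a)(1-t+a)}\le\frac1{(1+2a)^2}=\Big(\frac{\lambda_w-1}{\lambda_w+1}\Big)^2 .$$
Let $\sigma=\mu-\nu$. By the Cauchy–Schwarz inequality, $\sum_y(\sigma W_w)(y)^2/(\pi W_w)(y)$ is at most this constant times $\sum_z\sigma(z)^2/\pi(z)$. Now apply Taylor's formula
$$D(\mu\|\nu)=\int_0^1(1-s)\sum_z\frac{\sigma(z)^2}{\nu(z)+s\sigma(z)}\,ds$$
to both divergences in (1). □

A *parity finding of bias* $\theta$ has $\pm1$-valued parents $z_i$ and takes the value $y\in\{\pm1\}$ with probability $(1+\theta y\prod_iz_i)/2$. Lemma 1 gives $\eta_w\le\theta^2$.

### B. Approximation Schemes for Typical Evidence

A *query* is a pair $(v,A)$ with $A\subseteq V\setminus\{v\}$. A *predictor* $\hat P$ assigns a distribution $\hat P(x_v\mid x_A)$ to each query and each instantiation $x_A$. Its *error* on the query is
$$\mathbb E\log\frac{P(X_v\mid X_A)}{\hat P(X_v\mid X_A)},\qquad X\sim P,$$
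the expected divergence between the true and the reported posterior.

We extend a predictor to a set $U=\{u_1<\dots<u_j\}$ disjoint from $A$ by
$$\hat P(x_U\mid x_A)=\prod_{i=1}^j\hat P(x_{u_i}\mid x_A,x_{u_1},\dots,x_{u_{i-1}}).\tag{2}$$
This is a distribution on $x_U$, and its expected divergence is the sum of the errors of its factors.

**Definition:** A class of networks is *tractable on typical evidence* if a deterministic algorithm, given $B$ in the class and $\gamma\in(0,1/2)$, evaluates a predictor with error at most $\gamma$ on every query, in time polynomial in $|B|$ and $1/\gamma$.

Section III-E turns this into guarantees for individual evidence.

### C. Earlier Algorithms for Probabilistic Inference

The bounded-variance algorithm of Dagum and Luby [11] pays only for the observed and queried nodes, but its bound is exponential in their number. Kearns and Saul [16] treat layered networks with many weak parents, with an accuracy fixed by the network. Correlation decay [15], [23] and zero-free regions [5] give local conditions that hold for all evidence. For general tables they require strengths $\lambda_w-1=O(1/\Delta)$.

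Strengths of order $1/\sqrt\Delta$, and in some cases reconstruction thresholds, have been reached for special graphs or interactions. Examples are Ising models under a spectral condition [3], spin glasses and colourings on random graphs [12], [14], [18], and synchronization on the complete graph [17].

The closest work is the information-percolation bound of Polyanskiy and Wu [21] and of Abbe and Boix-Adserà [1]. In a two-layer network, the bound of [21] controls the conditional mutual information between roots by a percolation in which finding $w$ is open with probability $\eta_w$. For $\mathcal Q<1$ it shows that a posterior is determined to accuracy $\epsilon$ by a ball of radius $O(\log(1/\epsilon))$. It does not give a polynomial algorithm. Enumeration on that ball takes time $\exp(\mathrm{poly}(1/\epsilon))$, and at the accuracy needed for sampling the ball may be the whole network.

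We take from [21] the use of the chain rule together with (1), and apply it to the error of an algorithm. The idea of recursing on modified instances, so that cycles are handled exactly, is due to Weitz [23] and to Gamarnik and Katz [15]. In Section IV we use Sly's idea [22] of letting the phase of a gadget act as a variable, and Nishimori's gauge transformation [19].

## III. The Algorithm $\mathcal Q$-BNAS

We define the recursion and prove one inequality for its error. We then apply the inequality to the two classes of networks.

### A. The Recursion

The algorithm computes predictors $P_0,P_1,\dots$. The predictor $P_0$ always returns the uniform distribution.

Let $r\ge1$ and let $(v,A)$ be a query. Put $w_0=v$, and let $w_1<\dots<w_m$ be the nodes of $A\cap\mathrm{de}(v)$. For $0\le t\le m$, define
$$C_t=(A\setminus\mathrm{de}(v))\cup\{w_0,\dots,w_{t-1}\},\qquad U_t=\mathrm{pa}(w_t)\setminus C_t .$$
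Note that $v\notin U_t$. Given $x_A$, perform two steps.

1) For each value $x_v$ and each $t$, compute the forecast
$$F_t(x_{w_t}\mid x_{C_t})=\sum_{z}P_{r-1}(X_{U_t}=z\mid x_{C_t})\;W_{w_t}(x_{w_t}\mid z,\,x_{\mathrm{pa}(w_t)\cap C_t}),\tag{3}$$
where $P_{r-1}$ is extended by (2).

2) Return
$$P_r(x_v\mid x_A)\ \propto\ \prod_{t=0}^mF_t(x_{w_t}\mid x_{C_t}),\tag{4}$$
normalized over $x_v$. If every product is zero, return the uniform distribution.

The *subqueries* of $(v,A)$ are the pairs $(u,A_{t,u})$ with $u\in U_t$ and $A_{t,u}=C_t\cup\{u'\in U_t:u'<u\}$. Each index $t$ causes at most $b=kq^{k+1}$ recursive calls.

All arithmetic is exact. Store each returned distribution over one denominator. The products in (4) can be put over the product of the denominators of all subcalls and table entries used, and normalization yields a denominator at most $q$ times as large. The bit length of a result is therefore at most the sum of those of its subcalls, plus a polynomial in $|B|$. Consequently, the run time is polynomial in $|B|$ and the total number of calls.

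### B. Contraction of the Error

Let $e_r(v,A)$ be the error of $P_r$ on $(v,A)$. Clearly $e_0(v,A)\le\log q$.

**Lemma 2:** In every belief network, for every query and every $r\ge1$,
$$e_r(v,A)\le\sum_{t=0}^m\eta_{w_t}\sum_{u\in U_t}e_{r-1}(u,A_{t,u}).$$

*Proof:* By induction, the errors on the right are finite. Let $S=\{w_0,\dots,w_m\}$. Each $F_t$ is a distribution on $x_{w_t}$ that depends only on $x_{C_0}$ and $x_{w_0},\dots,x_{w_{t-1}}$. Hence $F=\prod_tF_t$ is a distribution on $x_S$ for each $x_{C_0}$. We evaluate
$$J=\mathbb E\log\frac{P(X_S\mid X_{C_0})}{F(X_S\mid X_{C_0})}$$
by the chain rule in two orders.

First take the order $w_0,\dots,w_m$. The set $C_t$ contains neither $w_t$ nor any of its descendants. Indeed, these nodes all lie in $\{v\}\cup\mathrm{de}(v)$ and come after $w_0,\dots,w_{t-1}$. Given its parents, a node is independent of its nondescendants. Therefore $P(x_{w_t}\mid x_{C_t})$ is given by (3) with $P$ in place of $P_{r-1}$. The true and the approximate forecast are thus images, under the same table, of two distributions on the parents. By (1) and (2),
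$$\begin{aligned}J&=\sum_t\mathbb E\log\frac{P(X_{w_t}\mid X_{C_t})}{F_t(X_{w_t}\mid X_{C_t})}\\&\le\sum_t\eta_{w_t}\,\mathbb E\log\frac{P(X_{U_t}\mid X_{C_t})}{P_{r-1}(X_{U_t}\mid X_{C_t})}=\sum_t\eta_{w_t}\sum_{u\in U_t}e_{r-1}(u,A_{t,u}).\end{aligned}$$
In particular $J$ is finite, so $F(X_S\mid X_{C_0})>0$ almost surely.

Now put $v$ last. By (4), $P_r(x_v\mid x_A)$ is the conditional distribution of $x_v$ under $F$, given $x_{S\setminus\{v\}}$. Since $A=C_0\cup(S\setminus\{v\})$,
$$J=\mathbb E\log\frac{P(X_{S\setminus\{v\}}\mid X_{C_0})}{F(X_{S\setminus\{v\}}\mid X_{C_0})}+e_r(v,A).$$
The first term is an expected divergence, so $e_r(v,A)\le J$. □

### C. Networks with $\mathcal Q<1$

**Theorem 3:** Fix $q,k,d$ and $0<\alpha<1$. The networks with $\mathcal Q\le\alpha$ and at most $d$ descendants per node are tractable on typical evidence. More precisely, for every query and every $r\ge1$,
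$$e_r(v,A)\le k\,\alpha^{r-1}\log q .$$

*Proof:* The node of every subquery has a child. If $v$ has a child, then $\sum_t\eta_{w_t}|U_t|\le\mathcal Q$. Lemma 2 and induction therefore give $e_r(v,A)\le\alpha^r\log q$ for all such $v$. If $v$ has no child, then $m=0$, and one more use of Lemma 2 gives the stated bound.

Error $\gamma$ is reached at $r=O(\log(1/\gamma))$. Each call makes at most $b(d+1)$ subcalls, so the total number of calls is polynomial in $1/\gamma$. □

For two-layer networks we may take $d=\Delta$. The error bound does not involve $d$, so for unbounded $d$ the run time is still at most $|B|^{O(\log(1/\gamma))}$.

### D. Layered Networks of Any Depth

In a deep network a node has many descendants, and $\mathcal Q$ may be very large. Nevertheless, a recursion that descends many layers must climb back before it can descend again, and each step upward gains a factor $\eta_w$. In this subsection $B$ is layered, $\eta=\max_w\eta_w$, and $4k\Delta\eta\le\alpha<1$.

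A query $(v,A)$ with $v\in L_\ell$ has *height at most* $g\ge0$ if $A\subseteq L_1\cup\dots\cup L_{\ell+g}$.

**Lemma 4:** For such a query:

(a) $e_r(v,A)\le(2\Delta)^g\alpha^r\log q$;

(b) there are at most $(2\Delta)^g(4b\Delta)^i$ calls at recursion depth $i$;

(c) $P_r(x_v\mid x_A)$ does not depend on the values of nodes in layers of index less than $\ell-r$.

*Proof:* All three claims are trivial at $r=0$ or $i=0$. For $0\le j\le g$, at most $\Delta^j$ of the nodes $w_t$ lie in $L_{\ell+j}$. Their parents lie in $L_{\ell+j-1}$, so the corresponding subqueries have height at most $g-j+1$. Moreover,
$$\sum_{j=0}^g\Delta^j(2\Delta)^{g-j+1}\le4\Delta\,(2\Delta)^g .$$
Each $w_t$ contributes total weight at most $k\eta$ in Lemma 2, and at most $b$ calls. Induction gives (a) and (b).

A call at layer $\ell$ reads values directly only in layers of index at least $\ell-1$, and it makes its subcalls at nodes of those layers. Induction gives (c). □

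The factor $(2\Delta)^g$ is polynomial when $g$ is logarithmic. It remains to show that deeper evidence may be discarded. The algorithm itself supplies the proof.

**Lemma 5:** Let $(v,A)$ be any query with $v\in L_\ell$, and let $g\ge1$. Let $A'$ be the part of $A$ in layers of index less than $\ell+g$. Then the conditional mutual information satisfies
$$I(X_v;X_{A\setminus A'}\mid X_{A'})\le n\,\alpha^{g-1}\log q .$$

*Proof:* Given layer $L_{\ell+g}$, the later layers are independent of the earlier ones. Hence
$$I(X_v;X_{A\setminus A'}\mid X_{A'})\le I(X_v;X_{L_{\ell+g}}\mid X_{A'})=\sum_{u\in L_{\ell+g}}I(X_v;X_u\mid X_{H_u}),$$
where $H_u=A'\cup\{u'\in L_{\ell+g}:u'<u\}$.

For any conditional distribution $G(x_u\mid x_{H_u})$, nonnegativity of divergence gives
$$I(X_v;X_u\mid X_{H_u})\le\mathbb E\log\frac{P(X_u\mid X_{H_u},X_v)}{G(X_u\mid X_{H_u})}.$$
By Lemma 4(c), $P_{g-1}(x_u\mid x_{H_u},x_v)$ does not depend on $x_v$, so it may serve as $G$. The right side is then $e_{g-1}(u,H_u\cup\{v\})$. This query has height 0, so Lemma 4(a) bounds its error by $\alpha^{g-1}\log q$. □

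**Theorem 6:** Fix $q,k,\Delta$ and $0<\alpha<1$. The layered networks with $4k\Delta\max_w\eta_w\le\alpha$ are tractable on typical evidence, whatever their width and depth.

*Proof:* Answer the query $(v,A)$ with $P_r(x_v\mid x_{A'})$, where $A'$ is as in Lemma 5. The error of this answer equals
$$I(X_v;X_{A\setminus A'}\mid X_{A'})+e_r(v,A')\le\big(n\alpha^{g-1}+(2\Delta)^g\alpha^r\big)\log q .$$
Choose first $g$ and then $r$, both $O(\log(n/\gamma))$, so that this is at most $\gamma$. By Lemma 4(b), the number of calls is polynomial in $n/\gamma$. □

Observed nodes may lie in any layer. The theorem therefore covers filtering and smoothing in dynamic networks whose arcs join consecutive layers.

### E. Guarantees for Individual Evidence

**Theorem 7:** Let $B$ belong to a class that is tractable on typical evidence. Let $E$ and $S$ be disjoint sets of nodes, and let $\delta\in(0,1)$. There is a set $\Xi$ of instantiations of $E$, with $P(X_E\in\Xi)\ge1-\delta$, that has the following property. For every $\xi\in\Xi$ and every $\epsilon\in(0,1)$, in time polynomial in $|B|$, $1/\epsilon$ and $1/\delta$, we can

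(a) deterministically compute $P(\xi)$ with relative error at most $\epsilon$;

(b) deterministically evaluate, at any $x_S$, a distribution $\hat P(\cdot\mid\xi)$ such that $\sum_{x_S}|\hat P(x_S\mid\xi)-P(x_S\mid\xi)|\le\epsilon$.

We can also sample from $\hat P(\cdot\mid\xi)$ in expected polynomial time.

*Proof:* Take a predictor with error $\gamma$, and form $\hat P(x_E)$ and $\hat P(x_S\mid x_E)$ by (2). Both expected divergences are at most $n\gamma$. By Pinsker's and Jensen's inequalities, for $\xi=X_E$ the quantities
$$\Big|\frac{\hat P(\xi)}{P(\xi)}-1\Big|\quad\text{and}\quad\sum_{x_S}|\hat P(x_S\mid\xi)-P(x_S\mid\xi)|$$
each have expectation at most $\sqrt{2n\gamma}$.

For $j\ge1$, choose $\gamma_j$ with $\sqrt{2n\gamma_j}=\delta4^{-j}/2$. By Markov's inequality, the probability that either quantity exceeds $2^{-j}$ at accuracy $\gamma_j$ is at most $\delta2^{-j}$. Let $\Xi$ be the set of $\xi$ of positive probability for which this happens for no $j$. Given $\epsilon$, use $j=\lceil\log_2(1/\epsilon)\rceil$. To sample, draw the nodes of $S$ one at a time from the factors of (2). □

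Taking $S=V\setminus E$ gives a sampler for the whole posterior. Part (a) holds although $P(\xi)$ is usually exponentially small. Replacing $\epsilon$ by $\epsilon p$ in (b) gives relative error $\epsilon$ for every inference of value at least $p$. If the evidence is drawn conditionally on an event of probability $p$, such as a rare disease, it suffices to replace $\delta$ by $\delta p$.

## IV. Complexity Results

We show that neither the bound $\mathcal Q<1$ nor the restriction to typical evidence can be removed.

### A. Complexity of Inference Above the Threshold

We use the standard assumption that *learning parity with noise* (LPN) is hard [7], in its decision form. Let $s,a_0,\dots,a_m$ be independent and uniform in $\mathbb F_2^p$. Let $z_j=(-1)^{\langle a_j,s\rangle}Z_j$, where the $Z_j$ are independent signs, each equal to $-1$ with probability $\tau$.

**Assumption:** For some rational $\tau\in(0,1/2)$ and every constant $K$, with $m=Kp$, no randomized polynomial-time algorithm distinguishes $(a_j,z_j)_{j\le m}$ from the same list with uniform signs $z_j$, with constant advantage for all large $p$.

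**Theorem 8:** Assume that LPN is hard, and let $\alpha>1$. There are constants $\Delta,\theta,\epsilon_0>0$ with $\Delta\theta^2\le\alpha$ for which no randomized polynomial-time algorithm solves the following problem.

- The input is a two-layer network with $\mathcal Q\le\alpha$, a root $v$, and the values $\xi$ of all findings, drawn from the network. The roots are uniform signs with at most $\Delta$ children. The findings are parity findings of bias $\theta$ with at most three parents.
- The output must estimate $P(X_v=1\mid\xi)$ with expected absolute error at most $\epsilon_0$.

For $\alpha<1$, Theorem 3 and Pinsker's inequality solve this problem for every $\epsilon_0$. The hard networks are also layered and have $k\Delta\eta\le3\alpha$, which limits any improvement of Theorem 6.

The proof has three parts. Above the threshold, a group of roots acquires a collective sign. Products of such signs can be measured reliably at almost no further cost in $\mathcal Q$. These measurements then encode an LPN instance.

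Fix $a\in(1,\alpha)$ and let $\rho=\frac12\sqrt{1-1/a}$. Let $c$ be an absolute constant such that, for every perfect square $R$, we can construct a loopless multigraph on $R$ vertices with degrees at most $c$, in which every set $T$ of at most $R/2$ vertices has at least $|T|$ outgoing edges. The expanders of [13], with edges repeated, have this property. Put $\beta=\rho/(20c)$.

We use three gadgets.

- A *reading of strength* $h$ of a product of roots consists of $L=\lfloor h/\theta^2\rfloor$ parity findings on those roots. Its value is their sum divided by $\sqrt L$. Their coefficients $\eta_w$ add up to at most $h$.
- A *block* consists of $M$ roots $x=(x_1,\dots,x_M)$ and a reading of strength $a/M$ of each product $x_ix_j$ with $i<j$. Arrange the readings in a symmetric matrix with zero diagonal, and let $u$ be a unit top eigenvector, chosen by a fixed rule. The *phase* of the block is $\sigma=\mathrm{sign}\langle u,x\rangle$, with $\mathrm{sign}\,0=1$. The block is *good* if $|\langle u,x\rangle|>\rho\sqrt M$, and *bad* otherwise.
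- A *test* on $t\in\{1,2,3\}$ distinct blocks consists of a reading $G_{i_1\dots i_t}$ of strength $M^{1/2-t}$ of each product of one root from each block. Its *outcome* is the sign of $\sum u^1_{i_1}\cdots u^t_{i_t}G_{i_1\dots i_t}$, where $u^1,\dots,u^t$ are the eigenvectors of the blocks. The test is *correct* if its outcome is the product of the $t$ phases.

The readings of a test that involve a given root have total strength only $M^{-1/2}$.

**Lemma 9:** If $M$ is large enough, and $\theta$ is then small enough, a block is bad with probability at most $\beta$, and a test is incorrect with probability at most $\beta$.

*Proof:* First suppose that each reading of strength $h$ is exactly $\sqrt h$ times its product, plus an independent standard Gaussian.

We use the following theorem [6]. Let $\Gamma$ be an $M\times M$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance 1. Let $z$ be a unit vector and let $a>1$. As $M\to\infty$, the two largest eigenvalues of $\sqrt a\,zz^{\mathsf T}+\Gamma/\sqrt M$ tend in probability to $\sqrt a+1/\sqrt a$ and 2, and the top eigenvector satisfies $\langle u,z\rangle^2\to1-1/a$.

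Take $z=x/\sqrt M$. The matrix of a block, divided by $\sqrt M$, differs from this matrix by a diagonal matrix whose norm tends to 0 in probability. The top eigenvalue is separated from the rest, so the same limit holds for the block. Thus a block is good with probability tending to 1.

Given the blocks, the sum that defines a test is
$$M^{1/4-t/2}\prod_{j=1}^t\langle u^j,x^j\rangle$$
plus a standard Gaussian. For good blocks the displayed term has magnitude at least $\rho^3M^{1/4}$. So for large $M$, with probability above $1-\beta/2$, the top eigenvalues are simple, the blocks are good, and the sum is nonzero with the correct sign.

Fix such an $M$. Given the roots, the event just described is an open set in the finitely many readings. As $\theta\to0$, the actual readings converge in distribution to the Gaussian ones, by the central limit theorem. Hence the event has probability at least $1-\beta$ for all small $\theta$. □

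Fix $M$ and a rational $\theta\le1-2\tau$ that satisfy Lemma 9 and
$$a+2(c+3)M^{-1/2}+\theta^2\le\alpha.\tag{5}$$
Put $\kappa=\rho/(2\sqrt M)$, $K=\lceil8/(\theta\kappa)^2\rceil$ and $m=Kp$.

*The network.* Given $a_0,\dots,a_m$, introduce sign-valued unknowns $f_{j,i}$ for $1\le i\le p$ and $g_{j,i}$ for $0\le i\le p$, where $0\le j\le m$. Impose the equations
$$f_{j,i}f_{j-1,i}=1\ \ (j\ge1),\qquad g_{j,0}=1,\qquad g_{j,i}\,g_{j,i-1}\,f_{j,i}^{\,a_{j,i}}=1\ \ (i\ge1).$$
Each equation contains at most three unknowns, and each unknown occurs in at most three equations. There is exactly one solution $\chi(s)$ for each $s\in\mathbb F_2^p$, given by $f_{j,i}=(-1)^{s_i}$, and there are no others. In $\chi(s)$, the *output* $o_j=g_{j,p}$ equals $(-1)^{\langle a_j,s\rangle}$.

Let $N$ be the number of unknowns, and let $R=N^2$. Build the network as follows.

1) For each unknown, make a *register*: $R$ blocks on the vertices of the expander, with a test on every edge.
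2) For each equation and each $i\le R$, add a test on the $i$th blocks of the registers in that equation.
3) For each $j$, choose a root $v_j$ uniformly from the register of $o_j$. For $j\ge1$, give $v_j$ a one-parent parity finding $y_j$. The query node is $v_0$.

The size is polynomial in $p$. Each block takes part in at most $c+3$ tests. By (5), $\mathcal Q\le\alpha$, and each root has at most $\Delta=\lfloor\alpha/\theta^2\rfloor$ children.

**Lemma 10:** Let $\mu$ be the posterior mean of $X_{v_0}$ given all findings. Averaged over uniform $a_j$, the choice of the $v_j$, and the evidence, $\mathbb E|\mu|\ge\kappa-o(1)$ as $p\to\infty$.

*Proof:* We describe a randomized decoder, of unlimited run time, whose guess has correlation at least $\kappa-o(1)$ with $X_{v_0}$. This suffices, because no guess based on the evidence has correlation above $\mathbb E|\mu|$.

*Aligning the blocks.* In each register, the decoder chooses signs $\hat\sigma$ for the blocks that contradict as few edge outcomes as possible. Ties are broken by a fixed rule that uses only this register. Let $\omega$ be the majority value of $\hat\sigma\sigma$ in the register. The decoder does not yet know $\omega$. Call a block *aligned* if $\hat\sigma\sigma=\omega$.

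Call the register *sound* if at most $2\beta R$ of its blocks are bad and at most $\beta cR$ of its edge tests are incorrect. Distinct blocks are independent, and so are tests on disjoint blocks. By Lemma 9 and Chebyshev's inequality, a register is sound with probability $1-O(1/R)$.

In a sound register, both $\sigma$ and $\hat\sigma$ contradict at most $\beta cR$ outcomes. So $\hat\sigma\sigma$ changes sign across at most $2\beta cR$ edges. By expansion, at most $2\beta cR=\rho R/10\le R/20$ blocks are not aligned.

*Reading the equations.* With probability $1-O(N/R)=1-o(1)$, all registers are sound and every equation has at most $2\beta R\le R/20$ incorrect tests. Assume this. Multiply the outcome of each test of an equation by the signs $\hat\sigma$ of its blocks. All but at most $R/5$ of the $R$ results equal the product of the $\omega$'s in that equation, so a majority vote reveals that product.

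Now regard $\omega$ as a vector indexed by the registers. The decoder picks any vector $\omega'$ with the same product as $\omega$ in every equation. Then $\omega=\omega'\chi(s^*)$, coordinatewise, for some $s^*\in\mathbb F_2^p$.

*Guessing single roots.* Suppose that $v_j$ is coordinate $i$ of a block. The decoder draws a sign $b_j$ with mean $\hat\sigma u_i$. Given the roots, block readings and edge tests of the register, the mean of $b_jX_{v_j}\omega_{o_j}$ is
$$\frac1{RM}\sum_{\text{blocks}}\hat\sigma\,\sigma\,\omega_{o_j}\,|\langle u,x\rangle| .$$
We always have $|\langle u,x\rangle|\le\sqrt M$. For a sound register the mean is therefore at least $M^{-1/2}\big(\rho(1-\rho/5)-\rho/10\big)\ge1.6\kappa$. Hence, without any conditioning, $\mathbb E[b_jX_{v_j}\omega_{o_j}]\ge\kappa$ for large $p$.

*Finding $s^*$.* For $j\ge1$, let $\zeta_j=b_jy_j\omega_{o_j}$. This sign depends only on the internal data of register $o_j$, the choice of $v_j$, the noise in $y_j$, and the decoder's coins. So the $\zeta_j$ are independent of each other and of the vectors $a_j$, and each has mean at least $\theta\kappa$.

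For $t\in\mathbb F_2^p$, put $T(t)=\sum_{j=1}^m\zeta_j(-1)^{\langle a_j,t\rangle}$. When $t\ne0$, its terms are independent uniform signs. By Hoeffding's inequality and a union bound,
$$T(0)>m\theta\kappa/2>T(t)\quad\text{for all }t\ne0,$$
except with probability at most $2^pe^{-m\theta^2\kappa^2/8}\le(2/e)^p$.

For each $s$, the decoder can compute
$$\sum_{j=1}^mb_jy_j\omega'_{o_j}(-1)^{\langle a_j,s\rangle}=T(s+s^*).$$
Maximizing over $s$ yields $s^*$, and hence $\omega$, with probability $1-o(1)$. The decoder outputs $b_0$ times its estimate of $\omega_{o_0}$. The correlation with $X_{v_0}$ is at least $\kappa-o(1)$. □

*Proof of Theorem 8:* Let $\epsilon_0=\kappa^2/4$, and suppose that an algorithm solves the problem. It yields an estimate $\tilde\mu\in[-1,1]$ with $\mathbb E|\tilde\mu-\mu|\le\kappa^2/2$. Since $\mathbb E[\mu X_{v_0}]=\mathbb E\mu^2\ge(\mathbb E|\mu|)^2$, Lemma 10 gives
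$$\mathbb E[\tilde\mu X_{v_0}]\ge\kappa^2/2-o(1).\tag{6}$$

Given a list $(a_j,z_j)_{j\le m}$, build the network. Draw uniform root values $x'$, and generate from $x'$ the findings of all blocks and tests. For $j\ge1$, set $y_j$ to $x'_{v_j}z_j$ times an independent sign of mean $\theta/(1-2\tau)$. Run the algorithm within its time bound, taking $\tilde\mu=0$ if it gives no answer. Accept with probability $(1+\tilde\mu\,x'_{v_0}z_0)/2$.

If the $z_j$ are uniform, then $z_0$ is independent of everything else, and we accept with probability $1/2$.

Suppose instead that the list has secret $s$. Define $x$ by multiplying the values $x'$ in each register by the corresponding coordinate of $\chi(s)$. Given the network and $s$, the vector $x$ is uniform. A product read in a block or an edge test has two factors from one register, so it is the same for $x$ and $x'$. A product read in an equation test is also the same, because $\chi(s)$ solves the equation. Finally, $x'_{v_j}z_j=x_{v_j}Z_j$, so $y_j$ is $x_{v_j}$ times an independent sign of mean $\theta$.

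Thus $x$ and the findings have exactly the joint distribution of the network, and $Z_0$ is independent of them. By (6), we accept with probability at least
$$\frac12+\frac{(1-2\tau)\kappa^2}4-o(1).$$
This contradicts the assumption. □

### B. Complexity for Worst-Case Evidence

The following routine reduction shows that no bound on $\mathcal Q$ helps when an adversary also chooses the observed values.

**Theorem 11:** For every $\alpha>0$ there is a $\Delta$ such that approximating $P(\xi)$ within a factor of 2, for arbitrary $\xi$, is NP-hard on binary two-layer networks with $k=2$, at most $\Delta$ children per root, and $\mathcal Q\le\alpha$.

*Proof:* Take a cubic graph on $N$ vertices. Make each vertex a uniform root, and put $L=\lfloor\alpha/(3\theta^2)\rfloor$ parity findings of bias $\theta$ on each edge. Then $\mathcal Q\le\alpha$. Let $\xi$ set every finding to $-1$, and let $\lambda=(1+\theta)/(1-\theta)$. Up to a known factor,
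$$P(\xi)=\sum_x\lambda^{L\cdot\mathrm{cut}(x)},$$
where $\mathrm{cut}(x)$ counts the edges whose ends differ in $x$.

A factor-2 approximation therefore determines the maximum cut to within $(N+1)\log2/(L\log\lambda)$. Now $L\log\lambda\ge2L\theta$, which tends to infinity as $\theta\to0$. The maximum cut is at least $3N/4$, so a small constant $\theta$ gives any desired constant relative error. For a small enough error this is NP-hard on cubic graphs [2]. □

## V. Conclusion

For evidence that a network generates itself, the cost of its dependencies is a sum of their squared strengths around one node. With boundedly many parents and descendants, inference is polynomial when this sum is below 1 and, if LPN is hard, intractable when it is allowed to exceed 1. In layered networks of any depth and fixed in-degree, the largest tractable strength is of order $1/\sqrt\Delta$.

Three questions remain open. For deep layered networks, we place the critical value of $k\Delta\eta$ only between $1/4$ and 3. For deep networks whose arcs skip layers, Lemma 2 still holds, but we have no condition that counts only children. Finally, the exponent of our run time grows with the degrees, and we do not know whether this is necessary.
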